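\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{mode}{Model}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\yh}{\widehat y}

\title{Round to Nearest Can Be Polynomially More Accurate than Stochastic Rounding in Numerical Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) lowers the error bound for $N$ steps of the rectangle rule from $O(Nu)$ to $O(\sqrt N u)$, where $u$ is the machine precision. El Arar, Sohier, de Oliveira Castro and Petit used a constant integrand to explain why round to nearest (RN) and SR-up-or-down are less accurate than SR-nearness.

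We show that this ranking can be reversed. We study one-step methods with $N\asymp u^{-\alpha}$ steps, $1/2<\alpha<1$, as $u\to0$. The solution is assumed to be smooth, to have inflection points only at its zeros, and to satisfy explicit non-degeneracy conditions. Examples are the integral of the cosine, $y'=\pm y$ and the harmonic oscillator. First, for $8/13<\alpha<2/3$ and every step size, RN is more accurate than SR-nearness by a power of $N$, with high probability. Second, we prove matching upper and lower bounds on the largest rounding error of a run, in root mean square over the step size. Its order is $\sqrt Nu$ for SR-nearness, $\sqrt Nu+(Nu)^2$ for SR-up-or-down and, up to logarithmic factors, $\sqrt{u/N}+(Nu)^2$ for RN. In this sense the error of RN \emph{decreases} as $N$ grows from $u^{-1/2}$ to $u^{-3/5}$. No statistical model of RN is used.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic rounding, Round to nearest, Numerical integration, Lower bounds, Discrepancy.

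\section{INTRODUCTION}

A numerical integrator adds many small increments to a running value, and each addition is rounded. After $N$ steps the accumulated error is $O(Nu)$. If the individual errors are modeled as independent centered random variables, it has order $\sqrt Nu$~\cite{henrici,mosbach}. Huskey found on the ENIAC that this model can be too optimistic, and Hartree's appendix to his paper examines the systematic behavior of the discarded digits~\cite{huskey}; see also van Wijngaarden~\cite{wijn}. Forsythe proposed rounding at random as a remedy~\cite{forsythe}.

Under unbiased stochastic rounding, square-root bounds can be proved. They are known for inner products~\cite{chm,ipsen}, Horner's algorithm~\cite{source,variance} and more general sum-product algorithms~\cite{sumprod}, and Croci and Giles analyze the heat equation~\cite{croci}. A recent survey is~\cite{survey}. In these works SR is compared with the worst-case bound for RN, or with experiments. The estimate $Nu$ for RN also remains in use in recent work on time stepping~\cite{barad}.

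Our starting point is the case study of El Arar, Sohier, de Oliveira Castro and Petit~\cite[Section~III]{source}. It is motivated by the bias seen when the cosine is integrated with the rectangle rule under RN or SR-up-or-down. To explain that bias, the authors replace the cosine by a constant. The same mean error then recurs at every step between two powers of the base, whereas SR-nearness stays unbiased. They conclude in favor of SR-nearness, particularly for large $N$.

We determine how far this conclusion extends to a class of non-constant problems that contains the cosine. Table~\ref{tab} gives the answer. The bias has order $(Nu)^2$, and SR-nearness gains only once $N$ exceeds $u^{-2/3}$. For $N$ between $u^{-1/2}$ and $u^{-2/3}$, RN is the most accurate of the three modes. At $N\asymp u^{-3/5}$ its error is about $N^{1/3}u$, against $N^{1/2}u$ for both stochastic modes. We know of no published proof of such a reversal, or of the order $\sqrt{u/N}$.

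\begin{table}[h]
\centering
\caption{Order of the largest rounding error of a run, in root mean square over the step size, for $N\asymp u^{-\alpha}$ with $1/2<\alpha<1$. Conditions (H0) and (H1) of Section~\ref{sec:int} are assumed (Theorem~\ref{thm:main}).}
\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Mode & Upper and lower bound\\
\midrule
SR-nearness & $\sqrt N u$\\
SR-up-or-down & $\sqrt N u+(Nu)^2$\\
RN & $\sqrt{u/N}+(Nu)^2$, up to logarithms in the first term\\
\bottomrule
\end{tabular}
\end{table}

The reason is a cancellation. Under RN the rounded increment keeps the same value for about $N^2u$ consecutive steps. The errors of these steps sweep once through a sawtooth and nearly cancel. What remains is one contribution of size $u$ for each of the roughly $1/(Nu)$ changes of the rounded increment, together with boundary terms of size $(Nu)^2$. Random rounding adds fresh noise at all $N$ steps. Passing from a sum over steps to a sum over changes is the exchange of rows and columns familiar from lattice point counting~\cite{huxley}. The main work is to carry it out when earlier errors feed back into the increments and the floating-point spacing varies.

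Section~\ref{sec:back} describes the rounding modes. Section~\ref{sec:int} reduces the error to a discrepancy that depends only on the exact problem, and proves lower bounds for every step size. Section~\ref{sec:bounds} estimates this discrepancy, first for every step size and then in mean square. It ends with a linear integrand for which, at chosen step sizes, the advantage of RN approaches $\sqrt N$.

\section{Background}
\label{sec:back}

\subsection{Floating-point arithmetic}

We work in base $2$ with $p$ digits and an unbounded exponent, and set $u=2^{1-p}$. If $\mu$ is a power of two, the \emph{binade} of $\mu$ is $\{z:\mu\le|z|\le2\mu\}$. The floating-point numbers in it are the multiples of $\epsilon=u\mu$. We write $\lfloor x\rfloor$ for the ordinary integer part, and
$$\psi(x)=x-\lfloor x\rfloor-\tfrac12,\qquad e(x)=\exp(2\pi ix).$$
Vectors carry the maximum norm. RN may use any rule for ties.

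\subsection{Stochastic arithmetic}

Let $z=\epsilon x$ lie in the binade of $\mu$, and let $\theta=x-\lfloor x\rfloor$. All three modes return $z$ if $\theta=0$. Otherwise they return one of its two neighbors, so $|\fl(z)-z|\le u|z|$. We use the names of~\cite{source}.
\begin{itemize}
\item SR-nearness rounds up with probability $\theta$. The result has mean $z$ and variance $\theta(1-\theta)\epsilon^2$.
\item SR-up-or-down rounds up with probability $\frac12$ when $\theta\neq0$. The variance is then $\epsilon^2/4$.
\end{itemize}
On average, RN and SR-up-or-down differ only by a shift. Put $\sigma=\frac12$ for RN and $\sigma=0$ for SR-up-or-down.

\begin{lem}\label{lem:mono}
Let $s$ be a floating-point number, let $s$ and $s+\Delta$ lie in the binade of $\mu$, and let $\Delta^-<\Delta<\Delta^+$. Under RN or SR-up-or-down,
$$\Delta^--\epsilon\psi(\Delta^-/\epsilon+\sigma)\ \le\ \mathbb E\fl(s+\Delta)-s\ \le\ \Delta^+-\epsilon\psi(\Delta^+/\epsilon+\sigma).$$
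\end{lem}

\begin{proof}
The function $r(x)=x-\psi(x+\sigma)=\lfloor x+\sigma\rfloor+\frac12-\sigma$ is nondecreasing. Since $s/\epsilon$ is an integer, $(\mathbb E\fl(s+\Delta)-s)/\epsilon$ equals $r(\Delta/\epsilon)$ wherever $r$ is continuous. At a jump it lies between the two one-sided limits.
\end{proof}

\section{Integrating a non-constant function}
\label{sec:int}

\begin{mode}\label{mod}
Let $y:[0,T]\to\mathbb R^d$ solve $y'=f(t,y)$. A one-step method is given by
$$y_0=y(0),\qquad y_{k+1}=y_k+h\Psi(t_k,y_k,h),\qquad t_k=kh,$$
where $\Psi$ is $C^\infty$ near $\{(t,y(t),0):0\le t\le T\}$ and $\Psi(\cdot,\cdot,0)=f$. The computed values are floating-point vectors such that, for a constant $K$,
$$\|\yh_0-y_0\|\le Ku,\qquad \yh_{k+1}=\fl(\yh_k+\Delta_k),\qquad \|\Delta_k-h\Psi(t_k,\yh_k,h)\|\le Khu .$$
Rounding is componentwise, with fresh random draws in the stochastic modes. Within these bounds, $\yh_0$ and $\Delta_k$ may depend in any measurable way on $h$ and on earlier draws. We study
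$$Z_k=\yh_k-y_k,\qquad \Err=\max_{t_k\le T}\|Z_k\|.$$
\end{mode}

The model covers the rectangle rule, Euler's method and explicit Runge--Kutta methods, when $f$ is evaluated with absolute error $O(u)$ and $t_k$ is computed as a product. It does not cover the update \texttt{t += h}, which is the constant sum of~\cite{source}. Rounding $h$ itself only changes $K$, so we let $h$ be real.

Throughout the paper we fix $\alpha\in(\frac12,1)$ and take
$$N=1/h\in[N_0,2N_0],\qquad N_0=u^{-\alpha},\qquad \rho=N_0u .$$
There are about $TN$ steps. All statements are for $u$ small enough. The constants in $O$, $\lesssim$ and $\asymp$, and the constants $c,C>0$, depend only on $y,\Psi,T,K,\alpha$. We write $A\lessapprox B$ for $A\le C(\ln N)^CB$. Note that $\rho\asymp Nu$, and that $\rho$ and $h/\rho\asymp u/\rho^2\asymp h^2/u$ tend to zero like powers of $N$.

We use the following conditions. Each is imposed on every component of $y$, at every point of $[0,T]$.
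\begin{itemize}
\item[(H0)] If $y''(t)=0$, then $y(t)=0$, $y'(t)\ne0$ and $y'''(t)\ne0$.
\item[(H1)] $2(y'')^2-y'y'''\neq0$.
\item[(H2)] $3(y''')^2-y''y''''\neq0$.
\end{itemize}
\textbf{Condition (H0) is assumed from now on.} It excludes the constant integrand, and holds for every smooth integrand whose derivative does not vanish. All three conditions hold for $y=A\sin(t+\beta)$ and for $y=A\exp(\pm t)+B$, with $A\neq0$. Indeed, for $y=\sin t$ the last two expressions are $1+\sin^2t$ and $1+2\cos^2t$, and for $y=\exp(\pm t)$ they are $y^2$ and $2y^2$.

\subsection{The error of one step}

Each step commits an error $O(u)$, so the discrete Gronwall lemma gives the classical bound $\Err\lesssim\rho$. In particular the computed values stay in the domain of $\Psi$.

The asymptotic expansion of the global error~\cite[Theorem~II.8.1]{hnw} gives a smooth function $v$ with $y_k=y(t_k)+hv(t_k)+O(h^2)$. Set
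$$Y(t)=y(t)+hv(t),\qquad F(t,h)=\Psi(t,y(t)+hv(t),h).$$
Then $F$ is smooth and $F(t,0)=y'(t)$. Since $h^2\le u$, there is a constant $L\ge1$ such that
\begin{equation}\label{eq:smooth}
\begin{gathered}
\|y_k-Y(t_k)\|\le Lu,\qquad \|y_{k+1}-y_k-hF(t_k,h)\|\le Lhu,\\
\|\Delta_k-hF(t_k,h)\|<Lh(\|Z_k\|+u).
\end{gathered}
\end{equation}

Let $\xi_k$ be $\yh_{k+1}$ minus its conditional mean given the computation up to and including $\Delta_k$. Let $Q=\max_k\|\xi_0+\dots+\xi_{k-1}\|$. The $\xi_k$ are martingale differences of size $O(u)$, so Doob's inequality gives
\begin{equation}\label{eq:doob}
\mathbb E\,Q^2\lesssim Nu^2 .
\end{equation}
Under RN, $\xi_k=0$ and $Q=0$.

We now look at one component at a time and omit its index; the norm $\|Z_k\|$ still refers to the whole vector. For a power of two $\mu$, $\epsilon=u\mu$ and real numbers $W$ and $x$, define
$$X_W(x)=\frac h\epsilon\big(F(xh,h)+W\big)+\sigma .$$
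Let $W\ge L(\|Z_k\|+u)$. If $\yh_k$ and $\yh_k+\Delta_k$ lie in the binade of $\mu$, then Lemma~\ref{lem:mono} and \eqref{eq:smooth} give, under RN or SR-up-or-down,
\begin{equation}\label{eq:sand}
-2hW-\epsilon\psi(X_{-W}(k))\ \le\ Z_{k+1}-Z_k-\xi_k\ \le\ 2hW-\epsilon\psi(X_W(k)).
\end{equation}
The computed trajectory enters these two bounds only through the number $W$. For an arbitrary step we have the cruder estimate
\begin{equation}\label{eq:crude}
|Z_{k+1}-Z_k-\xi_k|\le2hW+u|\yh_k+\Delta_k|.
\end{equation}

\subsection{From steps to crossings}

By (H0), $y''$ has finitely many zeros, all simple, and
$$|y|\lesssim|y''|,\qquad |y'|+|y''|\gtrsim1.$$
The solution, and whichever conditions it satisfies, extend slightly beyond $[0,T]$. Remove the zeros of $y''$ from $[0,T]$, and partition the rest into intervals $J$ whose lengths shrink geometrically towards these zeros. Write $g=|J|$, and let $J^*$ be the concentric interval of length $3g$. We choose the partition so that $|y''|\asymp g$ on $J^*$, with $O(1)$ intervals in each dyadic range of lengths.

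A \emph{cell} is a pair $(\mu,J)$, where $\mu\ge\rho$ is a power of two and $|y|\ge\mu/2$ somewhere on $J$. Thus $\rho\le\mu\lesssim g\lesssim1$. There are $O(\ln^2N)$ cells, they do not depend on $N\in[N_0,2N_0]$, and
\begin{equation}\label{eq:cells}
\sum_{\text{cells}}\frac{\mu^2}{g}\lesssim\sum_{\mu\lesssim 1}\mu\lesssim1 .
\end{equation}
Since $F_t=y''+O(h)$ and $h=o(g)$, we have $|F_t|\asymp g$ on $J^*$. Hence, for $xh\in J^*$,
$$|X_W'(x)|\asymp\frac1\ell,\qquad \int_{xh\in J^*}|X_W''|\lesssim\frac1\ell,\qquad\text{where }\ \ell=\frac{\epsilon}{gh^2}.$$
The \emph{crossing} of an integer level $m$ is the real number $\varphi_m=X_W^{-1}(m)$, when it exists in this range.

\begin{lem}\label{lem:cross}
Let $(\mu,J)$ be a cell, let $W\in\mathbb R$, and let $a\le b$ be integers with $ah,bh\in J$. Then
$$\epsilon\sum_{k=a}^b\psi(X_W(k))=\epsilon\sum_{m:\ a\le\varphi_m\le b}\psi(\mp\varphi_m)+O\Big(\frac{\rho^2\mu^2}{g}+u\Big),$$
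with the upper sign if $X_W$ increases and the lower sign if it decreases.
\end{lem}

\begin{proof}
After the change $x\mapsto-x$ if needed, $X=X_W$ increases. The trapezoidal rule gives
$$\sum_{a<k\le b}X(k)-\int_a^bX=\tfrac12\big(X(b)-X(a)\big)+O(1/\ell).$$
The function $\lfloor X\rfloor$ jumps by one at each crossing. A crossing $\varphi\in(a,b]$ adds $b+1+\lfloor-\varphi\rfloor$ to the sum of $\lfloor X\rfloor$ and $b-\varphi$ to its integral. Therefore
$$\sum_{a<k\le b}\lfloor X(k)\rfloor-\int_a^b\lfloor X\rfloor=\sum_{a<\varphi_m\le b}\big(\tfrac12-\psi(-\varphi_m)\big).$$
There are $X(b)-X(a)+O(1)$ crossings. Subtracting the two identities,
$$\sum_{k=a}^b\psi(X(k))=\int_a^b\psi(X)+\sum_{a\le\varphi_m\le b}\psi(-\varphi_m)+O(1+1/\ell).$$
Let $B$ be a periodic primitive of $\psi$. Integration by parts gives
$$\int_a^b\psi(X)=\Big[\frac{B(X)}{X'}\Big]_a^b+\int_a^b\frac{B(X)X''}{(X')^2}=O(\ell).$$
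Finally $\epsilon\ell\asymp\rho^2\mu^2/g$, $\epsilon\lesssim u$ and $\epsilon/\ell=gh^2\lesssim u$.
\end{proof}

For real numbers $x_1,\dots,x_n$, define the unnormalized discrepancy
$$\disc(x_1,\dots,x_n)=\sup_A\big|\#\{j:x_j\bmod1\in A\}-n|A|\big|,$$
where $A$ ranges over the arcs of $\mathbb R/\mathbb Z$. Integrating over the arcs $[0,\theta]$ shows that $|\sum_j\psi(\pm x_j)|\le\disc(x_1,\dots,x_n)$.

Fix $C_0$ with $\Err+u\le C_0\rho$. Let $\mathcal W$ consist of $0$ and the numbers $\pm2^jLu$ with $j\ge0$ and $2^ju\le2C_0\rho$. Define
$$\D=\sum_{\text{components}}\ \sum_{\text{cells }(\mu,J)}\ \sum_{W\in\mathcal W}\epsilon\,\max_R\,\disc\big((\varphi_m)_{m\in R}\big),$$
where $R$ ranges over the sets of consecutive levels with $h\varphi_m\in J$. This sum has $O(\ln^3N)$ terms. It does not depend on the computed values or on the random draws.

\begin{lem}\label{lem:upper}
Under RN or SR-up-or-down, every run satisfies $\Err\lesssim\rho^2+\D+Q$.
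\end{lem}

\begin{proof}
Cut the run into $O(1)$ blocks $a\le k\le b$ of duration at most $1/(16L)$. In one block, put $w=u+\max_{a\le k\le b}\|Z_k\|$, and choose $W\in\mathcal W$ with $Lw\le W<2Lw$. Fix a component. By \eqref{eq:smooth} there is a constant $C_1$ such that, for $a\le k<b$,
$$|\yh_k-Y(t_k)|\le C_1w,\qquad|\yh_k+\Delta_k-Y(t_{k+1})|\le C_1w .$$
The interval $[0,T]$ splits into $O(1)$ pieces on each of which $|Y'|\gtrsim1$ or $|Y''|\gtrsim1$. Hence $Y$ has $O(1)$ intervals of monotonicity. Moreover, the times at which $Y$ is within $C_1w$ of a given number form $O(1)$ intervals of total length $O(\sqrt w)$.

We sum $Z_{k+1}-Z_k-\xi_k$ from $a$ to any index of the block. The terms $2hW$ in \eqref{eq:sand} and \eqref{eq:crude} add up to at most $w/4$. For the other terms we distinguish three kinds of steps.
\begin{itemize}
\item Suppose $|Y(t_k)|<2\rho$. The last term of \eqref{eq:crude} is $O(u\rho)$, so these steps contribute $O(\rho^2)$.

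For every other step, let $\mu\le|Y(t_k)|<2\mu$ and $t_k\in J$. Then $(\mu,J)$ is a cell.
\item Suppose $|Y|$ comes within $C_1w$ of $\mu$ or $2\mu$ on $[t_k,t_{k+1}]$. For each $\mu$ there are $O(1+N\sqrt w)$ such steps, and the last term of \eqref{eq:crude} is $O(u\mu)$. Summing over $\mu$, they contribute $O(u+\rho\sqrt w)$.
\item In the remaining steps, $\yh_k$ and $\yh_k+\Delta_k$ lie in the binade of $\mu$, so \eqref{eq:sand} applies. In each cell these steps form $O(1)$ sets of consecutive indices. By Lemma~\ref{lem:cross} and \eqref{eq:cells}, they contribute $O(\D+\rho^2+u\ln^2N)$.
\end{itemize}
Now $u\ln^2N\lesssim\rho^2$ and $C\rho\sqrt w\le w/4+C^2\rho^2$. We obtain
$$w\le\|Z_a\|+w/2+O(\rho^2+\D+Q).$$
The lemma follows by induction over the blocks.
\end{proof}

\subsection{Lower bounds for every step size}

Fix a component and a closed interval $J_0\subset(0,T)$ of positive length, contained in one interval $J$, on which $\mu<|y|<2\mu$ for some power of two $\mu$. This is possible because $y$ is not constant. For the cell $(\mu,J)$ we have $\mu\asymp g\asymp1$, $\epsilon\asymp u$ and $\ell\asymp N^2u\to\infty$. Since $\Err\lesssim\rho$, inequality \eqref{eq:sand} applies to all steps with $t_k\in J_0$. Over $J_0$, the function $X_W$ moves monotonically by $\asymp1/\ell$ per step and by $\asymp1/\rho$ in total.

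\begin{lem}\label{lem:bias}
Under RN, $\Err\gtrsim\rho^2$. Under SR-up-or-down the same holds with probability $1-o(1)$.
\end{lem}

\begin{proof}
Take $W=2L\rho^2$, so that $hW=o(\epsilon)$. Choose $\asymp\ell$ consecutive steps in $J_0$ with $\psi(X_W(k))\ge\frac14$. If $\Err\le\rho^2$, then \eqref{eq:sand} gives $Z_{k+1}-Z_k-\xi_k\le-\epsilon/8$ at each of them. Since $\epsilon\ell\asymp\rho^2$, summing yields $2\Err\ge c\rho^2-|\sum\xi_k|$. The last sum is zero under RN. Under SR-up-or-down it is centered with standard deviation $O(u\sqrt\ell)=o(\rho^2)$.
\end{proof}

\begin{thm}\label{thm:sr}
Assume (H0), and fix any $N\in[N_0,2N_0]$.
\begin{enumerate}
\item Under SR-nearness, $(\mathbb E\,\Err^2)^{1/2}\asymp\sqrt Nu$, and $\mathbb P(\Err\le\lambda\sqrt Nu)\lesssim\lambda^2+1/N$ for $0<\lambda\le1$.
\item There is a constant $c>0$ such that, under SR-up-or-down, $\D\le c\sqrt Nu$ implies $(\mathbb E\,\Err^2)^{1/2}\asymp\sqrt Nu+(Nu)^2$.
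\end{enumerate}
\end{thm}

\begin{proof}
Under SR-nearness, \eqref{eq:smooth} gives $\|Z_{k+1}-Z_k-\xi_k\|\le2Lh(\|Z_k\|+u)$. Hence $Q\lesssim\Err+u$ and, by Gronwall's lemma, $\Err\lesssim Q+u$. Both upper bounds now follow from \eqref{eq:doob} and Lemma~\ref{lem:upper}.

For the lower bounds, let $a=\lambda\sqrt Nu$ and consider the event $G=\{\Err\le a\}$. Let $M_k$ be the martingale formed by the partial sums of the $\xi_j$ with $t_j\in J_0$, in the chosen component. On $G$ we have $\max_k|M_k|\le a'$, where $a'=C(a+u)$ under SR-nearness. Under SR-up-or-down we may take $a'=C(a+\rho^2+\D)$, by \eqref{eq:sand} and Lemma~\ref{lem:cross} with $W\in\mathcal W$ of order $a+u$.

There are $\asymp N$ steps in $J_0$ at which $hF(t_k,h)/\epsilon$ has fractional part in $[\frac14,\frac34]$. On $G$, \eqref{eq:smooth} shows that $\Delta_k/\epsilon$ then has fractional part in $[\frac18,\frac78]$. The conditional variance of $\xi_k$ at such a step is at least $\epsilon^2/10$ in both modes.

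Stop the martingale when $|M_k|$ first exceeds $a'$. Its second moment is at most $(a'+\epsilon)^2$, and equals the expected sum of the conditional variances before stopping. On $G$ it is never stopped. Thus
$$\mathbb P(G)\lesssim\frac{(a')^2}{Nu^2}.$$
This proves part 1. It also proves part 2 when $\rho^2$ is below a small constant multiple of $\sqrt Nu$. Otherwise part 2 follows from Lemma~\ref{lem:bias}.
\end{proof}

In particular, the order $\sqrt Nu$ given by the martingale method cannot be improved on any problem satisfying (H0).

\section{Deterministic and mean-square bounds}
\label{sec:bounds}

It remains to estimate $\D$, and to show that the estimate reflects the true error of RN. We first state the two classical inequalities that we need.

\subsection{Background on exponential sums}

\begin{lem}[Erd\H os--Tur\'an, {\cite[Chapter~2, Theorem~2.5]{kn}}]\label{lem:et}
For every integer $H\ge1$,
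$$\disc(x_1,\dots,x_n)\lesssim\frac nH+\sum_{\nu=1}^H\frac1\nu\Big|\sum_{j=1}^ne(\nu x_j)\Big|.$$
\end{lem}

\begin{lem}[van der Corput, {\cite[Theorem~5.11]{titch}}]\label{lem:vdc}
Let $\varphi$ be a real $C^3$ function on an interval of length $O(n)$, with $|\varphi'''|\asymp\lambda>0$. Summing over the integers of the interval,
$$\Big|\sum_me(\varphi(m))\Big|\lesssim1+n\lambda^{1/6}+n^{1/2}\lambda^{-1/6}.$$
\end{lem}

\subsection{A bound for every step size}

\begin{thm}\label{thm:every}
Assume (H0), (H2) and $3/5\le\alpha<1$. For every $N\in[N_0,2N_0]$, the error under RN satisfies
$$(Nu)^2\ \lesssim\ \Err\ \lesssim\ (Nu)^2+(u/N)^{3/7}(\ln N)^C .$$
Moreover:
\begin{enumerate}
\item If $8/13<\alpha<2/3$, there is $\eta>0$ such that the error under SR-nearness is at least $N^\eta$ times the error under RN, with probability $1-o(1)$.
\item If $\alpha>11/17$, the error under RN has exact order $(Nu)^2$.
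\item If $\alpha>8/13$, then $(\mathbb E\,\Err^2)^{1/2}\asymp\sqrt Nu+(Nu)^2$ under SR-up-or-down.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a cell and $W\in\mathcal W$. Put $n=g^2h/\epsilon$ and $P=g/h\ge1$. The cell has $O(1+n)$ crossings. By (H2), the inverse $\varphi$ of $X=X_W$ satisfies
$$|\varphi'''|=\frac{|3(X'')^2-X'X'''|}{|X'|^5}\asymp\frac{\epsilon^3}{h^4g^5}=\frac P{n^3}.$$
Suppose $n^3\ge P$. For a set $R$ of consecutive levels, Lemma~\ref{lem:vdc} gives
$$\Big|\sum_{m\in R}e(\nu\varphi_m)\Big|\lesssim n^{1/2}(\nu P)^{1/6}+n(\nu P)^{-1/6}.$$
Lemma~\ref{lem:et} with $H=\lfloor n^{3/7}P^{-1/7}\rfloor$ then yields
$$\disc\big((\varphi_m)_{m\in R}\big)\lesssim1+n^{4/7}P^{1/7}+nP^{-1/6}.$$
If $n^3<P$, the same inequality follows from the trivial bound $O(1+n)$. We multiply by $\epsilon$ and sum the terms of $\D$:
$$\D\lessapprox u+(uh)^{3/7}+h^{7/6}\lesssim(uh)^{3/7}.$$
The last step holds for $\alpha\ge18/31$, hence for $\alpha\ge3/5$. Lemmas~\ref{lem:upper} and~\ref{lem:bias} give the two bounds for RN.

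The term $(u/N)^{3/7}$ is smaller than $\sqrt Nu$ by a power of $N$ when $\alpha>8/13$, and smaller than $(Nu)^2$ by a power when $\alpha>11/17$. The term $(Nu)^2$ is smaller than $\sqrt Nu$ by a power when $\alpha<2/3$. The three statements follow, using Theorem~\ref{thm:sr}.
\end{proof}

No averaging over the step size is involved here. For instance, the theorem applies to the rectangle rule for $\int_0^{\pi/2}\cos t\,dt$ with any number of rectangles in the stated range.

\subsection{Mean-square bound}

We now let $N$ be uniformly distributed on the real interval $[N_0,2N_0]$. We write $\rms$ for the root mean square over $N$ and over the random draws, if any. The problem and the precision stay fixed. The next lemma shows that different crossings are nearly orthogonal as functions of $N$.

\begin{lem}\label{lem:orth}
Assume (H0) and (H1). There is a constant $c_0>0$ with the following property. Let $(\mu,J)$ be a cell, let $W\in\mathcal W$, and let $I\subset[N_0,2N_0]$ be an interval with $g^2N_0\lesssim|I|\le c_0g^2N_0$. Let $\M$ be the set of levels $m$ such that $h\varphi_m\in J$ for some $N\in I$. Then $h\varphi_m\in J^*$ for all $m\in\M$ and $N\in I$. For every $R\subset\M$ and every integer $\nu\ge1$,
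\begin{equation}\label{eq:orth}
\frac1{|I|}\int_I\Big|\sum_{m\in R}e(\nu\varphi_m)\Big|^2dN=|R|\Big(1+O\Big(\frac{\ln N}{\ell}\Big)\Big).
\end{equation}
\end{lem}

\begin{proof}
The time $\tau_m=h\varphi_m$ solves $F(\tau_m,1/N)+W=N\epsilon(m-\sigma)$. Set
$$V(t,h)=\frac{F+W+hF_h}{F_t},\qquad \Omega(t,h)=t+V(t,h).$$
Differentiating with respect to $N$ gives
\begin{equation}\label{eq:der}
\tau_m'=hV,\qquad\varphi_m'=\Omega,\qquad\varphi_m''=hV\Omega_t-h^2\Omega_h,
\end{equation}
where the right-hand sides are evaluated at $(\tau_m,h)$. On $J^*$ we have $V=O(1/g)$, and each derivative in $t$ or $h$ costs at most a further factor $O(1/g)$. So $\tau_m$ moves by $O(c_0g)$ over $I$, and stays in $J^*$ if $c_0$ is small. It follows that $|\M|\lesssim1+g^2h/\epsilon$.

By (H1),
$$|\Omega_t|=\frac{|2F_t^2-FF_{tt}+O(\rho)|}{F_t^2}\asymp g^{-2}\quad\text{on }J^*.$$
The $t$-derivative of the last expression in \eqref{eq:der} is $O(hg^{-4})$. For distinct $m,m'\in\M$ we have $|\tau_m-\tau_{m'}|\asymp|m-m'|\epsilon/(gh)$. Hence $\Theta=\varphi_m-\varphi_{m'}$ satisfies, throughout $I$,
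$$|\Theta'|\asymp\frac{|m-m'|\epsilon}{g^3h},\qquad|\Theta''|\lesssim\frac h{g^2}|\Theta'|\lesssim\frac{|\Theta'|}{|I|}.$$
One integration by parts gives
$$\frac1{|I|}\Big|\int_Ie(\nu\Theta)\,dN\Big|\lesssim\frac1{|I|\min_I|\Theta'|}\asymp\frac1{\ell\,|m-m'|}.$$
Expanding the square in \eqref{eq:orth} and summing over $m\ne m'$ completes the proof.
\end{proof}

\begin{lem}\label{lem:ms}
Under (H0) and (H1), $\rms(\D)\lessapprox\sqrt{u/N_0}$.
\end{lem}

\begin{proof}
It suffices to treat one term of $\D$. Cut $[N_0,2N_0]$ into intervals $I$ as in Lemma~\ref{lem:orth}. On one of them, $\M$ consists of $n\lesssim1+g^2h/\epsilon$ consecutive integers. We use the dyadic argument of Rademacher and Menshov. Each set $R\subset\M$ of consecutive levels is a disjoint union of $O(\ln N)$ dyadic blocks. The sizes of all dyadic blocks in $\M$ add up to $O(n\ln N)$. By Cauchy--Schwarz and \eqref{eq:orth},
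$$\frac1{|I|}\int_I\max_R\Big|\sum_{m\in R}e(\nu\varphi_m)\Big|^2dN\lessapprox n(1+1/\ell).$$
Apply Lemma~\ref{lem:et} with $H=n$, and then Minkowski's inequality. The mean square over $I$ of the term under study is
$$\lessapprox(\epsilon n)(\epsilon+\epsilon/\ell)\lesssim(u+h)(u+h^2)\lesssim uh.\qedhere$$
\end{proof}

The converse needs a separate argument, because feedback could in principle cancel the oscillation of the crossings. We isolate their first harmonic and show that it survives.

\begin{lem}\label{lem:lower}
Under (H0) and (H1), the error of RN satisfies $\rms(\Err)\gtrapprox\sqrt{u/N_0}$.
\end{lem}

\begin{proof}
We use the cell containing $J_0$, and write $\varphi_m(N)$ for the crossings with $W=0$. By (H1), $\Omega(t,0)=t+y'/y''$ is strictly monotone on $J_0$. After shrinking $J_0$, there is a constant $\omega\ne0$ such that $\Omega(t,h)/\omega\in[0.9,1.1]$ on $J_0$ for all small $h$.

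Let $\M$ now be the set of levels whose crossing time at $N=N_0$ lies in the middle third of $J_0$. Then $n=|\M|\asymp1/\rho$. Take $I=[N_0,(1+c)N_0]$, with $c$ so small that Lemma~\ref{lem:orth} applies and these crossing times stay in $J_0$. By \eqref{eq:der}, $\varphi_m'/\omega\in[0.9,1.1]$ and $|\varphi_m''|\lesssim h$ on $I$. Define
$$S(N)=\sum_{m\in\M}\psi(\varphi_m(N)),\qquad\Phi(N)=\sum_{m\in\M}e(\varphi_m(N)).$$
Let $I'$ be the middle half of $I$. Since $\epsilon|S|\le\D$ and $\ln N=o(\ell)$, Lemmas~\ref{lem:ms} and~\ref{lem:orth} give
\begin{equation}\label{eq:two}
\int_IS^2\lessapprox nN_0,\qquad\int_{I'}|\Phi|^2=(1+o(1))\,n|I'| .
\end{equation}
The values $|\Phi|<\sqrt n/2$ contribute at most $n|I'|/4$ to the second integral. By the pigeonhole principle, there is $A\in[\sqrt n/2,n]$ such that the set $G=\{N\in I':A\le|\Phi(N)|<2A\}$ satisfies
\begin{equation}\label{eq:level}
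A^2|G|\gtrapprox nN_0 .
\end{equation}
Let $\delta>0$ be a small constant, and put $\mathcal B=\{N\in I:\Err>\delta uA\}$. We show that $\mathcal B$ is large. The constants in the first two steps do not depend on $\delta$.

\emph{Step 1: outside $\mathcal B$, the sum $S$ is small unless many crossings are near integers.}
Let $N\in I\setminus\mathcal B$. Lemma~\ref{lem:bias} gives $\rho^2\lesssim\delta uA$. Take $W=2L\delta uA$, and sum \eqref{eq:sand} over the steps between the first and last crossings of $\M$. This gives
$$\sum_k\psi(X_W(k))\le C\delta A,\qquad\sum_k\psi(X_{-W}(k))\ge-C\delta A.$$
We have $|X_{\pm W}-X_0|\lesssim\delta Ah=o(1)$, because $nh\asymp h/\rho$. So the levels crossed by $X_{\pm W}$ during these steps differ from $\M$ by $O(1)$ elements. Each crossing differs from $\varphi_m$ by at most $C\ell\delta Ah\le C_2\delta A/n$. Put
$$U(N)=\#\{m\in\M:\dist(\varphi_m(N),\mathbb Z)\le C_2\delta A/n\}.$$
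Away from the integers, $\psi$ is odd and has slope one. Applying Lemma~\ref{lem:cross} to the two sums therefore bounds $S$ from both sides:
\begin{equation}\label{eq:step1}
|S(N)|\lesssim\delta A+U(N)\qquad(N\in I\setminus\mathcal B).
\end{equation}

\emph{Step 2: local averages of $|S|$ dominate $|\Phi|$.}
Fix a Schwartz function $\kappa$ such that $\int\kappa(s)e(xs)\,ds$ equals $1$ for $x/\omega\in[0.9,1.1]$ and vanishes for $x/\omega\notin[0.5,1.5]$. The Fourier series $\psi(x)=-\sum_{\nu\ne0}e(\nu x)/(2\pi i\nu)$ converges boundedly almost everywhere. Hence
$$\int\kappa(s)\,\psi\big(\varphi_m(N)+s\varphi_m'(N)\big)\,ds=-\frac{e(\varphi_m(N))}{2\pi i}.$$
We shall use twice the following fact. If a function has derivative $\asymp1$ in absolute value, then in each unit interval it is within $\gamma$ of an integer on a set of measure $O(\gamma)$.

Let $N\in I'$ and $r=n^{1/8}$, so that $N+s\in I$ for $|s|\le r$. The range $|s|>r$ contributes $O(1/n)$ to the last integral. For $|s|\le r$, the linear phase differs from $\varphi_m(N+s)$ by $O(hr^2)$. By the fact above, replacing one by the other changes the integral by $O(hr^2)$. Summing over $m$ and using $nh\le1$, we get
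$$|\Phi(N)|\lesssim\int_{-r}^r|\kappa(s)|\,|S(N+s)|\,ds+n^{1/4}.$$
The same fact gives $\int_{-r}^r|\kappa(s)|\,U(N+s)\,ds\lesssim\delta A$.

\emph{Step 3: conclusion.}
Combine Step 2 with \eqref{eq:step1}, and note that $n^{1/4}=o(A)$. For $\delta$ small enough, every $N\in G$ satisfies
$$A\lesssim\int_{-r}^r|\kappa(s)|\,|S(N+s)|\,\mathbf 1_{\mathcal B}(N+s)\,ds .$$
Integrate over $G$, then apply Cauchy--Schwarz and \eqref{eq:two}:
$$A|G|\lesssim\int_{\mathcal B}|S|\lessapprox(nN_0|\mathcal B|)^{1/2}.$$
With \eqref{eq:level}, this gives $A^2|\mathcal B|\gtrapprox(A^2|G|)^2/(nN_0)\gtrapprox nN_0$. Finally,
$$\rms(\Err)^2\ge\frac{\delta^2u^2A^2|\mathcal B|}{N_0}\gtrapprox u^2n\asymp\frac u{N_0}.\qedhere$$
\end{proof}

These lemmas determine the order of the error in all three modes.

\begin{thm}\label{thm:main}
In Model~\ref{mod}, assume (H0) and (H1). Let $1/2<\alpha<1$, let $N_0=u^{-\alpha}$, and let $1/h$ be uniform on $[N_0,2N_0]$. For $u$ small enough, the error under RN satisfies
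$$(N_0u)^2+\frac{\sqrt{u/N_0}}{(\ln N_0)^C}\ \lesssim\ \rms(\Err)\ \lesssim\ (N_0u)^2+\sqrt{u/N_0}\,(\ln N_0)^C .$$
Under SR-nearness, $\rms(\Err)\asymp\sqrt{N_0}\,u$. Under SR-up-or-down, $\rms(\Err)\asymp\sqrt{N_0}\,u+(N_0u)^2$.
\end{thm}

\begin{proof}
For RN, the upper bound follows from Lemmas~\ref{lem:upper} and~\ref{lem:ms}, and the lower bound from Lemmas~\ref{lem:bias} and~\ref{lem:lower}. For SR-nearness we use part 1 of Theorem~\ref{thm:sr}.

Since $\alpha>1/2$, Lemma~\ref{lem:ms} gives $\rms(\D)=o(\sqrt{N_0}\,u)$. The upper bound for SR-up-or-down then follows from Lemma~\ref{lem:upper} and \eqref{eq:doob}. By Chebyshev's inequality, part 2 of Theorem~\ref{thm:sr} applies to a proportion $1-o(1)$ of the values of $N$. This gives the lower bound.
\end{proof}

\begin{rem}
Up to logarithms, the error in Theorem~\ref{thm:main} is $u^{\min\{(1+\alpha)/2,\,2-2\alpha\}}$ under RN and $u^{1-\alpha/2}$ under SR-nearness. Both exponents tend to $3/4$ as $\alpha\to1/2$. The error of RN then falls to $u^{4/5}$ at $\alpha=3/5$, where that of SR-nearness has risen to $u^{7/10}$. The two meet again at $\alpha=2/3$. Beyond that point SR-nearness is better by a factor of order $N^{3/2}u$.
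\end{rem}

\begin{rem}
The quantity $\Err$ measures rounding alone. For a first-order method, a truncation error of order $h$ exceeds it when $\alpha<2/3$. For a method of order at least two, such as the midpoint rule, the truncation error is $O(h^2)=o(\rho^2)$ and also $o(\sqrt Nu)$. The orders above then hold for the total error $\max_k\|\yh_k-y(t_k)\|$ as well.
\end{rem}

\subsection{An extreme example}

Lemma~\ref{lem:bias} says that, under (H0), RN never does better than $(Nu)^2$. The simplest non-constant integrand attains this bound, up to logarithms, for every $\alpha\in(\frac12,1)$.

\begin{pro}\label{pro}
Apply the rectangle rule to $f(t)=t$ on $[0,1]$, with $y(0)=0$. Take $a=\lceil u^{1-2\alpha}\rceil$ and $N=(a\sqrt2/u)^{1/2}$. Then the error under RN satisfies $(Nu)^2\lesssim\Err\lessapprox(Nu)^2$.
\end{pro}

\begin{proof}
For small $u$ we have $N\in[N_0,2N_0]$. Here $y=t^2/2$, so (H0) holds and every cell has $\mu\le1$. Since $F(t,h)=t$, the crossings form an arithmetic progression with difference $\mu\beta$, where $\beta=N^2u=a\sqrt2$. As $1/\mu$ is an integer, summing a geometric series gives
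$$\Big|\sum_{m\in R}e(\nu\varphi_m)\Big|\le\frac1{\dist(\nu\mu\beta,\mathbb Z)}\le\frac1{\mu\dist(\nu\beta,\mathbb Z)}.$$
For integers $q\ge1$ and $j$ we have $|2q^2-j^2|\ge1$, hence $\dist(q\sqrt2,\mathbb Z)\ge1/(4q)$. So for $2^i\le\nu<2^{i+1}$, the points $\nu\beta\bmod1$ are at distance at least $1/(8a2^i)$ from each other and from $0$. It follows that
$$\sum_{\nu\le H}\frac1{\nu\dist(\nu\beta,\mathbb Z)}\lesssim a\ln^2(2H).$$
Lemma~\ref{lem:et} with $H=|R|$ shows that each term of $\D$ is $\lessapprox\epsilon a/\mu=ua\asymp\rho^2$. Lemmas~\ref{lem:upper} and~\ref{lem:bias} complete the proof.
\end{proof}

On the same input, SR-nearness has error of order $\sqrt Nu$ by Theorem~\ref{thm:sr}. Up to logarithms the ratio is $N^{1/\alpha-3/2}$, and this exponent tends to $\frac12$ as $\alpha\to\frac12$. The example also satisfies (H1). Thus the lower bound $\sqrt{u/N}$ of Theorem~\ref{thm:main} cannot be asserted for each individual step size.

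\section{Conclusion}

For the cosine, and for the other problems satisfying (H0) and (H1), we have found the mean-square order of the rounding error under all three modes compared in~\cite{source}, for $N\asymp u^{-\alpha}$ with $1/2<\alpha<1$. The advantage of SR-nearness seen on a constant integrand persists for $\alpha>2/3$. For smaller $\alpha$, consecutive errors of RN cancel better than independent errors would, and RN is more accurate by a power of $N$. Under (H0) and (H2), this holds for every step size when $8/13<\alpha<2/3$.

These results are asymptotic. We have not computed the constants or run experiments in a particular format, and solutions with an inflection point away from zero are not covered. Two questions remain open here: whether the logarithms in Theorem~\ref{thm:main} can be removed, and how close to $1/2$ the exponent $3/7$ in Theorem~\ref{thm:every} can be brought.

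\begin{thebibliography}{99}

\bibitem{henrici} P.~Henrici, \emph{Discrete Variable Methods in Ordinary Differential Equations}, Wiley, 1962.

\bibitem{mosbach} S.~Mosbach, A.~G.~Turner, ``A quantitative investigation into the accumulation of rounding errors in the numerical solution of ODEs'', arXiv:math/0512364.

\bibitem{huskey} H.~D.~Huskey, ``On the precision of a certain procedure of numerical integration'', with an appendix by D.~R.~Hartree, \emph{J. Res. Nat. Bur. Standards}, vol.~42, pp.~57--62, 1949.

\bibitem{wijn} A.~van Wijngaarden, ``Erreurs d'arrondiment dans les calculs syst\'ematiques'', in \emph{Les machines \`a calculer et la pens\'ee humaine}, Colloques Internationaux du CNRS, vol.~37, 1953.

\bibitem{forsythe} G.~E.~Forsythe, ``Reprint of a note on rounding-off errors'', \emph{SIAM Review}, vol.~1, pp.~66--67, 1959.

\bibitem{chm} M.~P.~Connolly, N.~J.~Higham, T.~Mary, ``Stochastic rounding and its probabilistic backward error analysis'', \emph{SIAM J. Sci. Comput.}, vol.~43, pp.~A566--A585, 2021.

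\bibitem{ipsen} I.~C.~F.~Ipsen, H.~Zhou, ``Probabilistic error analysis for inner products'', \emph{SIAM J. Matrix Anal. Appl.}, vol.~41, pp.~1726--1741, 2020.

\bibitem{source} E.-M.~El Arar, D.~Sohier, P.~de Oliveira Castro, E.~Petit, ``The positive effects of stochastic rounding in numerical algorithms'', in \emph{29th IEEE Symposium on Computer Arithmetic}, pp.~58--65, 2022. arXiv:2207.03837.

\bibitem{variance} E.-M.~El Arar, D.~Sohier, P.~de Oliveira Castro, E.~Petit, ``Stochastic rounding variance and probabilistic bounds: a new approach'', \emph{SIAM J. Sci. Comput.}, vol.~45, pp.~C255--C275, 2023.

\bibitem{sumprod} P.~de Oliveira Castro, E.-M.~El Arar, E.~Petit, D.~Sohier, ``Error analysis of sum-product algorithms under stochastic rounding'', \emph{SIAM J. Sci. Comput.}, vol.~47, pp.~B1481--B1502, 2025.

\bibitem{croci} M.~Croci, M.~B.~Giles, ``Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision'', arXiv:2010.16225.

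\bibitem{survey} E.-M.~El Arar, M.~Fasi, S.-I.~Filip, M.~Mikaitis, ``What is new in stochastic rounding: a survey on theory, hardware, and applications'', arXiv:2603.06060, 2026.

\bibitem{barad} M.~F.~Barad, ``A wider state, not wider arithmetic, for single-precision time integration'', arXiv:2611.05365, 2026.

\bibitem{huxley} M.~N.~Huxley, \emph{Area, Lattice Points, and Exponential Sums}, Oxford University Press, 1996.

\bibitem{hnw} E.~Hairer, S.~P.~N\o rsett, G.~Wanner, \emph{Solving Ordinary Differential Equations I}, 2nd ed., Springer, 1993.

\bibitem{kn} L.~Kuipers, H.~Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{titch} E.~C.~Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., revised by D.~R.~Heath-Brown, Oxford University Press, 1986.

\end{thebibliography}

\end{document}
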